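\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\bm 1}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\F}{\mathrm F}
\newcommand{\At}{\widetilde A}

\begin{document}
\title{A short proof of the robustness of controllability scores for Hurwitz network systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volumetric controllability score (VCS) and the average-energy controllability score (AECS) rank the nodes of a linear network through an optimal allocation of input strength. Yamada and Sato showed that, for Hurwitz system matrices, both infinite-horizon scores are locally Lipschitz continuous and have one-sided directional derivatives given by a quadratic program over a critical cone. We give a short, self-contained proof of these results under the same assumptions. It rests on one error bound, valid for both criteria and every admissible allocation. Applied to the unperturbed score, the bound gives robustness. Applied to the first-order prediction, it gives the derivative, after a comparison of pairs of coordinates. The proof needs no multipliers, cluster points, fixed-point theorem, or derivative of a projection. It also shows that the prediction error is at most quadratic along affine matrix paths.
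\end{abstract}

\section{Introduction}
\label{sec:introduction}
A centrality intended for choosing control nodes should reflect the dynamics of the network. For the system
\begin{equation}\label{eq:autonomous}
 \dot x=Ax,
\end{equation}
Sato and Terasaki~\cite{sato2024scores} defined two such centralities by dividing a unit budget of input strength among the nodes. The volumetric controllability score (VCS) is the division with the largest controllability ellipsoid. The average-energy controllability score (AECS) is the division with the smallest mean steering energy.

Since $A$ is rarely known exactly, one needs to know how the scores depend on it. Yamada and Sato~\cite{yamada2026robustness} answered this question for Hurwitz matrices with a robustness bound and a formula for the directional derivative. Their proof is a chain of estimates. Bounds on the Hessian, on the least eigenvalue of the optimal Gramian, and on the change of the gradient, each in two versions, yield Lipschitz continuity. This bounds the difference quotients of the score. Their cluster points are then placed in a critical cone and identified through a second-order expansion of the objective.

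Results of this form are also known for general variational inequalities~\cite{dafermos1988,qiu1989,dontchev2014}. The simplest general proofs that we know are those of Christof and Wachsmuth~\cite{christof2017} and Wachsmuth~\cite{wachsmuth2021}. The first assumes a Lipschitz estimate and works with cluster points and second subderivatives. The second starts from the candidate derivative and verifies it, using a contraction argument and the directional differentiability of the projection onto the feasible set.

We borrow the plan of verifying the candidate from~\cite{wachsmuth2021}, and show that for controllability scores it can be carried out without either tool. The contributions are the following.
\begin{enumerate}
\item We obtain one explicit error bound for both scores from a matrix inequality and the Lyapunov equation. It holds on the whole admissible set, so the perturbed score never has to be located in advance. The Lipschitz and robustness bounds of~\cite{yamada2026robustness} follow.

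\item We deduce the derivative formula of~\cite{yamada2026robustness} from the error bound alone, without passing through continuity of the score. The constraints are handled by comparing two coordinates at a time. Boundary allocations are included, and strict complementarity is not assumed.

\item The same argument bounds the error of the first-order prediction. Along affine paths, which include edge weakening, this error is at most quadratic.
\end{enumerate}

Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:continuity} treats contribution~1), and Section~\ref{sec:sensitivity} treats contributions~2) and~3). Appendices~\ref{app:error}--\ref{app:derivative} give the proofs, which use only calculus and linear algebra.

\emph{Notation:} We write $\one$ for the all-ones vector and $e_1,\ldots,e_n$ for the standard basis of $\R^n$. The symbol $\|\cdot\|_2$ stands for the Euclidean norm and the matrix norm it induces. The Frobenius inner product is $\langle U,V\rangle_{\F}=\tr(U^\top V)$, with norm $\|\cdot\|_{\F}$. Symmetric matrices are compared in the Loewner order, written $\preceq$ or, in the strict case, $\prec$.

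\section{Preliminaries and problem formulation}
\label{sec:formulation}
We recall the scores, their optimality condition, and the perturbations considered in~\cite{yamada2026robustness}. Except in Remark~\ref{rem:finite}, all system matrices are real $n\times n$ Hurwitz matrices with $n\ge2$.

\subsection{Infinite-horizon controllability scores}
For $u\in\R^n$, the Gramian
\begin{equation}\label{eq:gramian}
 W_A(u)=\int_0^\infty e^{At}\diag(u)\,e^{A^\top t}\,dt
\end{equation}
is linear in $u$ and is the unique solution of
\begin{equation}\label{eq:lyapunov}
 AW_A(u)+W_A(u)A^\top=-\diag(u).
\end{equation}
The simplex and the admissible set are
\begin{align*}
 \Delta&=\{u\in\R^n:u\ge0,\ \one^\top u=1\},\\
 X_A&=\{u\in\Delta:W_A(u)\succ0\}.
\end{align*}
For $\CS\in\{\mathrm V,\mathrm A\}$, the score $p^{\CS}(A)$ is the minimizer of $f_{\CS}(\cdot,A)$ over $X_A$, where
\begin{align*}
 f_{\mathrm V}(u,A)&=-\log\det W_A(u),\\
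 f_{\mathrm A}(u,A)&=\tr\bigl(W_A(u)^{-1}\bigr).
\end{align*}
It exists and is unique~\cite[Sec.~III]{sato2024scores}. Indeed, $X_A$ contains $\one/n$, the simplex is compact, and the objective tends to infinity at $\Delta\setminus X_A$. Uniqueness is recovered in Appendix~\ref{app:error}.

By Cramer's rule applied to~\eqref{eq:lyapunov}, $W_A(u)$ is smooth in $(u,A)$. Hence
\[
 \Omega=\{(u,A):u\in\R^n,\ A\text{ Hurwitz},\ W_A(u)\succ0\}
\]
is open, and $f_{\CS}$ is smooth on $\Omega$. Fix a criterion, write $G=\nabla_u f_{\CS}$, and set $k=1$ for VCS and $k=2$ for AECS. Differentiating the log-determinant or the inverse gives
\begin{equation}\label{eq:gradient}
 G(u,A)^\top z=-\bigl\langle W_A(u)^{-k},W_A(z)\bigr\rangle_{\F}.
\end{equation}

\subsection{Optimality on the simplex}
We say that $c\in\R^n$ \emph{certifies} $u\in\Delta$ if $c^\top u\le c^\top v$ for all $v\in\Delta$. Because $c^\top u$ is a weighted average of the entries of $c$, this is equivalent to
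\begin{equation}\label{eq:certify}
 u_i>0\quad\Longrightarrow\quad c_i\le c_j\ \text{ for all }j.
\end{equation}
In these terms, the standard first-order condition reads
\begin{equation}\label{eq:optimality}
 G(p^{\CS}(A),A)\ \text{ certifies }\ p^{\CS}(A).
\end{equation}
To see it, let $p=p^{\CS}(A)$ and $p_i>0$. For small $t>0$, the point $p+t(e_j-e_i)$ lies in $X_A$, so $G(p,A)^\top(e_j-e_i)\ge0$.

\subsection{Graph distance and matrix paths}
If $A$ and $\At$ agree outside a set $\mathcal E$ of matrix positions, their graph distance is
\begin{equation}\label{eq:distance}
 d_{\mathcal E}(A,\At)=\sum_{(i,j)\in\mathcal E}|A_{ij}-\At_{ij}|
 \ \ge\ \|A-\At\|_{\F}.
\end{equation}
A perturbation in the direction $D\in\R^{n\times n}$ is a path with $A(0)=A$ and
\begin{equation}\label{eq:path}
 A(\theta)=A+\theta D+o(\theta),\qquad\theta\downarrow0.
\end{equation}
For example, weakening the edge $j\to i$ gives the affine path with $D=-A_{ij}e_ie_j^\top$.

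\section{Robustness from an error bound}
\label{sec:continuity}
By~\eqref{eq:optimality}, the score is certified by its own gradient. Lemma~\ref{lem:error} is a quantitative converse: if an allocation is certified by a vector close to its gradient, then it is close to the score. Define
\begin{equation}\label{eq:m}
 m(A)=\frac{k}{4\,\|A\|_2^2\,\|W_A(\one)\|_2^{k+1}},
\end{equation}
which is positive and continuous in $A$.

\begin{lemma}[Error bound]\label{lem:error}
Let $A$ be Hurwitz. For all $u,v\in X_A$,
\begin{equation}\label{eq:monotone}
 [G(u,A)-G(v,A)]^\top(u-v)\ge m(A)\|u-v\|_2^2.
\end{equation}
Consequently, if $c$ certifies $u\in X_A$, then
\begin{equation}\label{eq:error}
 \|p^{\CS}(A)-u\|_2\le\frac{\|G(u,A)-c\|_2}{m(A)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:error}.
\end{IEEEproof}

Whether $c$ certifies $u$ does not depend on the system matrix. We may therefore take the score and gradient at one matrix and insert them into~\eqref{eq:error} at a nearby matrix. This recovers~\cite[Lem.~2]{yamada2026robustness}.

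\begin{lemma}[Local Lipschitz continuity]\label{lem:lipschitz}
For every Hurwitz $A_0$ and either criterion, there are $L,\rho>0$ such that the ball $U=\{A:\|A-A_0\|_{\F}<\rho\}$ contains only Hurwitz matrices and, for all $A,\At\in U$,
\begin{equation}\label{eq:lipschitz}
 \|p^{\CS}(\At)-p^{\CS}(A)\|_2\le L\|\At-A\|_{\F}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:lipschitz}.
\end{IEEEproof}

The step to distant matrices is the same as in~\cite[Thm.~1]{yamada2026robustness}.

\begin{theorem}[Robustness relative to a reference matrix]\label{thm:graph}
For every Hurwitz $A$ and either criterion, there is $K>0$ such that
\begin{equation}\label{eq:robust}
 \max_i|p_i^{\CS}(\At)-p_i^{\CS}(A)|\le K\,d_{\mathcal E}(A,\At)
\end{equation}
whenever $\At$ is Hurwitz and agrees with $A$ outside $\mathcal E$.
\end{theorem}
\begin{IEEEproof}
Take $L$ and $\rho$ from Lemma~\ref{lem:lipschitz} with $A_0=A$, and let $K=\max\{L,1/\rho\}$. If $\At\in U$, combine~\eqref{eq:lipschitz} and~\eqref{eq:distance}. Otherwise, the right side of~\eqref{eq:robust} is at least one and the left side is at most one.
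\end{IEEEproof}

\begin{remark}[Relation to earlier bounds]
Bounding the distance to a solution by a residual is a standard technique for variational inequalities~\cite{pang1987}. For the scoring objectives, strong convexity is established in~\cite[Lem.~6]{sato2026projected} and~\cite[Lem.~1]{yamada2026robustness}, and it is used in~\cite{inoue2026} to control the effect of Gramian approximation. The constant~\eqref{eq:m} does not improve on that of~\cite{yamada2026robustness}, but its derivation covers both criteria at once and needs no Hessian formula. It combines the two-eigenbasis computation familiar from Klein's inequality~\cite{carlen2010} with a quantitative form of the injectivity argument in~\cite[Lem.~2]{sato2024scores}.
\end{remark}

\section{Direction-specific response}
\label{sec:sensitivity}
We now apply Lemma~\ref{lem:error} to the first-order prediction of the score. Neither Lemma~\ref{lem:lipschitz} nor Theorem~\ref{thm:graph} is used. Given a path~\eqref{eq:path}, put $p=p^{\CS}(A)$ and
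\begin{gather*}
 g=G(p,A),\qquad H=\nabla^2_{uu}f_{\CS}(p,A),\\
 r=\partial_\theta G(p,A(\theta))\big|_{\theta=0}=\partial_AG(p,A)[D].
\end{gather*}
The critical cone is
\begin{equation}\label{eq:cone}
 \mathcal K=\{z:\one^\top z=0,\ g^\top z=0,\ z_i\ge0\text{ if }p_i=0\}.
\end{equation}
The next statement is~\cite[Thm.~2]{yamada2026robustness}, with its last sentence added.

\begin{theorem}[Directional derivative of the score]\label{thm:derivative}
Let $A$ be Hurwitz. For either criterion and every path~\eqref{eq:path}, the quadratic program
\begin{equation}\label{eq:qp}
 \min_{z\in\mathcal K}\ \tfrac12z^\top Hz+r^\top z
\end{equation}
has a unique solution $d$, and
\begin{equation}\label{eq:expansion}
 p^{\CS}(A(\theta))=p+\theta d+o(\theta),\qquad\theta\downarrow0.
\end{equation}
If $A(\theta)=A+\theta D+O(\theta^2)$, then the remainder in~\eqref{eq:expansion} is $O(\theta^2)$.
\end{theorem}
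\begin{IEEEproof}
The proof is in Appendix~\ref{app:derivative}.
\end{IEEEproof}

The idea is as follows. With $h=Hd+r$, the predicted score is $p+\theta d$ and the predicted gradient is $g+\theta h$. The cone $\mathcal K$ restricts the predicted score to nodes where $g_i$ is smallest. Among these, the program~\eqref{eq:qp} restricts it to nodes where $h_i$ is smallest. For small $\theta$, such nodes minimize $g_i+\theta h_i$. Thus the predicted gradient certifies the predicted score exactly, and~\eqref{eq:error} becomes
\begin{multline}\label{eq:prediction}
 \|p^{\CS}(A(\theta))-p-\theta d\|_2\\
 \le\frac{\|G(p+\theta d,A(\theta))-g-\theta h\|_2}{m(A(\theta))}.
\end{multline}
The numerator is a first-order Taylor remainder of the smooth map $G$.

The right side of~\eqref{eq:prediction} can be evaluated without solving the perturbed problem. For affine paths, Theorem~\ref{thm:derivative} says that the difference quotient differs from $d$ by $O(\theta)$. This is consistent with the nearly linear growth of the errors reported for small $\theta$ in~\cite[Table~II]{yamada2026robustness}.

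\begin{remark}[Relation to general sensitivity theory]
In~\cite[Thm.~12]{wachsmuth2021}, the perturbed solution is compared with a curve defined by a resolvent, which here would be the projection onto $\Delta$. The tangent of that curve comes from the theorem of Mignot and Haraux~\cite{mignot1976,haraux1977}. The comparison uses a local estimate proved by contraction~\cite[Thm.~4]{wachsmuth2021}, and strong monotonicity is a hypothesis that remains to be checked. Our comparison curve is the line $p+\theta d$, and our estimate is Lemma~\ref{lem:error}. The exact certification along this line is an instance of the reduction lemma for polyhedral sets~\cite[Sec.~2E]{dontchev2014}. We do not invoke that lemma, since~\eqref{eq:certify} gives the needed case directly.
\end{remark}

\begin{remark}[Finite horizon]\label{rem:finite}
The finite-horizon case is listed as a possible extension in~\cite[Sec.~VI]{yamada2026robustness}. Truncate the integral~\eqref{eq:gramian} at a fixed $T>0$, so that it is smooth for all real $A$, and let
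\[
 \kappa(A)=\min\{\|W_A(z)\|_{\F}:\one^\top z=0,\ \|z\|_2=1\}.
\]
This function is continuous, and $\kappa(A)>0$ is the restricted injectivity condition of~\cite{sato2026projected}. Apart from smoothness, our proofs use~\eqref{eq:lyapunov} only in~\eqref{eq:inverse} below, where $2\|A\|_2$ can be replaced by $1/\kappa(A)$. All four statements therefore hold at horizon $T$ if ``Hurwitz'' is replaced by ``$\kappa>0$'' and~\eqref{eq:m} by $m(A)=k\,\kappa(A)^2/\|W_A(\one)\|_2^{k+1}$.
\end{remark}

\section{Conclusion}
For Hurwitz systems, the robustness bound and the derivative formula of~\cite{yamada2026robustness} are two applications of the inequality~\eqref{eq:error}. The first takes $(u,c)=(p,g)$, and the second takes $(u,c)=(p+\theta d,g+\theta h)$. The argument relies on the Gramian determining the allocation. It does not address formulations where this fails, nor the limiting infinite-horizon scores of non-Hurwitz systems~\cite{umezu2026infinite}.

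\appendices

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}
Put $P=W_A(u)$, $Q=W_A(v)$, and $\beta=\|W_A(\one)\|_2$. Since $u,v\le\one$ entrywise, \eqref{eq:gramian} gives $0\prec P,Q\preceq\beta I$. By~\eqref{eq:gradient}, the left side of~\eqref{eq:monotone} equals $\langle Q^{-k}-P^{-k},P-Q\rangle_{\F}$.

Choose orthonormal eigenbases with $Px_i=\lambda_ix_i$ and $Qy_j=\mu_jy_j$. In the orthonormal basis $\{x_iy_j^\top\}$ of $\R^{n\times n}$, the two factors have coordinates
\begin{align*}
 x_i^\top(Q^{-k}-P^{-k})y_j&=(\mu_j^{-k}-\lambda_i^{-k})\,x_i^\top y_j,\\
 x_i^\top(P-Q)y_j&=(\lambda_i-\mu_j)\,x_i^\top y_j.
\end{align*}
The derivative of $-t^{-k}$ is at least $k\beta^{-k-1}$ on $(0,\beta]$, so
\[
 (\mu_j^{-k}-\lambda_i^{-k})(\lambda_i-\mu_j)\ge k\beta^{-k-1}(\lambda_i-\mu_j)^2.
\]
Multiplying by $(x_i^\top y_j)^2$ and summing over $i,j$ yields
\begin{equation}\label{eq:klein}
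 \langle Q^{-k}-P^{-k},P-Q\rangle_{\F}\ge k\beta^{-k-1}\|P-Q\|_{\F}^2.
\end{equation}
Taking Frobenius norms in~\eqref{eq:lyapunov}, written for $u-v$, gives
\begin{equation}\label{eq:inverse}
 \|u-v\|_2\le2\|A\|_2\|P-Q\|_{\F}.
\end{equation}
Together, \eqref{eq:klein} and~\eqref{eq:inverse} prove~\eqref{eq:monotone}.

Now let $c$ certify $u$, and let $v$ be any minimizer of $f_{\CS}(\cdot,A)$ over $X_A$. By~\eqref{eq:optimality}, $G(v,A)$ certifies $v$, so
\[
 c^\top(u-v)\le0\le G(v,A)^\top(u-v).
\]
Hence~\eqref{eq:monotone} implies
\[
 m(A)\|u-v\|_2^2\le[G(u,A)-c]^\top(u-v),
\]
and the Cauchy--Schwarz inequality gives~\eqref{eq:error}. If $u$ is also a minimizer, the choice $c=G(u,A)$ shows that $u=v$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:lipschitz}}\label{app:lipschitz}
Let $\bar p=p^{\CS}(A_0)$. Choose $\delta>0$ such that the compact convex set
\[
 N=\{(u,A):\|u-\bar p\|_2\le\delta,\ \|A-A_0\|_{\F}\le\delta\}
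\]
lies in $\Omega$. On $N$, the smooth map $G$ is Lipschitz and $1/m$ is bounded. So there is $L\ge1$ with
\[
 \|G(u,\At)-G(u,A)\|_2\le L\,m(\At)\,\|\At-A\|_{\F}
\]
whenever $(u,A),(u,\At)\in N$. Set $\rho=\delta/L$ and let $A,\At\in U$. Lemma~\ref{lem:error} at $\At$, with $u=p^{\CS}(A)$ and $c=G(u,A)$, gives~\eqref{eq:lipschitz} provided that
\begin{equation}\label{eq:proviso}
 \|p^{\CS}(A)-\bar p\|_2\le\delta,
\end{equation}
because then $(u,A),(u,\At)\in N$, and in particular $u\in X_{\At}$.

Condition~\eqref{eq:proviso} is trivial for $A=A_0$. That case of~\eqref{eq:lipschitz} gives $\|p^{\CS}(\At)-\bar p\|_2\le L\rho=\delta$ for every $\At\in U$. Thus~\eqref{eq:proviso} holds throughout $U$, and so does~\eqref{eq:lipschitz}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:derivative}}\label{app:derivative}
For $z\in\mathcal K$, we have $p+tz\in X_A$ for small $t>0$. Apply~\eqref{eq:monotone} to $p+tz$ and $p$, divide by $t^2$, and let $t\downarrow0$. This gives $z^\top Hz\ge m(A)\|z\|_2^2$ on the closed cone $\mathcal K$, so~\eqref{eq:qp} has a solution. Let $d$ be any solution, and let $h=Hd+r$ be the gradient of the quadratic objective at $d$.

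For all sufficiently small $\theta>0$, the point $u=p+\theta d$ lies in $X_{A(\theta)}$, because $d\in\mathcal K$ and $\Omega$ is open. Also, $c=g+\theta h$ satisfies $c_i<c_j$ for each of the finitely many pairs with $g_i<g_j$. We claim that $c$ certifies $u$ for such $\theta$.

Since $g^\top u=g^\top p$ and $g$ certifies $p$, it also certifies $u$. Let $u_i>0$ and let $j$ be arbitrary, so that $g_i\le g_j$.
\begin{itemize}
\item If $g_i<g_j$, then $c_i<c_j$.
\item If $g_i=g_j$, then $d+t(e_j-e_i)\in\mathcal K$ for small $t>0$, because $u_i>0$ forces $p_i>0$ or $d_i>0$. Minimality of $d$ gives $h_i\le h_j$, and hence $c_i\le c_j$.
\end{itemize}
This verifies~\eqref{eq:certify} and proves the claim.

Lemma~\ref{lem:error} at $A(\theta)$ now gives~\eqref{eq:prediction}. Since $G$ is differentiable at $(p,A)$,
\begin{equation}\label{eq:taylor}
 G(p+\theta d,A(\theta))=g+\theta(Hd+r)+o(\theta).
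\end{equation}
As $m(A(\theta))\to m(A)>0$, we obtain~\eqref{eq:expansion}. Every solution of~\eqref{eq:qp} thus equals the right derivative of $p^{\CS}(A(\theta))$ at zero, so the solution is unique.

Finally, if $A(\theta)=A+\theta D+O(\theta^2)$, smoothness of $G$ makes the remainder in~\eqref{eq:taylor} $O(\theta^2)$. By~\eqref{eq:prediction}, the same holds in~\eqref{eq:expansion}. \hfill$\square$

\end{document}
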